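# A Bouncing Walk for Universal Portfolios

Claude

*Autonomous unpublished manuscript*

## Abstract

Cover's Universal algorithm holds the average of all constant rebalanced portfolios, weighted by past performance. Kalai and Vempala estimate this average by sampling with a random walk, each step of which reads the whole history of the market. We ask how much of that history a sample needs.

Consider any market with $n$ stocks that is fixed in advance. We show that, after a shared set-up of $\tilde O(n^2(n+t))$ operations on day $t$, each nearly exact sample consults only $\tilde O(n)$ past days and costs $\tilde O(n^2)$ operations. It follows that, with high probability, one can earn $1-\epsilon$ times the wealth of the Universal algorithm over $T$ days using $\tilde O(n^2(n+T/\epsilon^2))$ operations per day. All costs are expected numbers of operations on exact real numbers.

## 1. Introduction

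An investor who follows a constant rebalanced portfolio (CRP) trades every day to restore fixed proportions of wealth among $n$ stocks. Cover's UNIVERSAL algorithm [8] spreads its money over all CRPs. After $t$ days it has at least $(t+1)^{-(n-1)}$ times the wealth of the best one [9]. Kalai and Vempala [14] implemented it in polynomial time by averaging portfolios drawn with probability proportional to their performance. Their random walk computes the performance of a portfolio at every step, which means reading all $nt$ past price relatives.

A small example suggests that this is wasteful. Take two stocks whose price relatives alternate between $(1,0)$ and $(0,1)$ for an even number $t$ of days. The return of a sampled portfolio on any one past day has variance $1/(t+3)$ times its squared mean. These relative variances add up to less than one, however long the history is. Could a walk produce an entire sample while looking at only a few days?

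Our main result is that it can, in every market fixed in advance. After a daily set-up shared by all samples, a nearly exact sample consults $\tilde O(n)$ days and costs $\tilde O(n^2)$ expected operations (Theorem 2). Up to logarithms, this is the usual cost of drawing from an $n$-dimensional Gaussian. Price relatives may be zero, and no statistical assumption is made. Averaging the samples earns $1-\epsilon$ times the wealth of UNIVERSAL with high probability (Theorem 3).

The table compares implementations for $T\ge n$ and constant $\epsilon$.

| Implementation | Operations per day |
|---|---|
| Kalai and Vempala [14], as accounted in [13] | $\tilde O(n^4T^{14})$ |
| General log-concave samplers [15, 17] | $\tilde O(n^3T^2)$ |
| This paper, including set-up | $\tilde O(n^2T)$ |

The middle row counts $\tilde O(T)$ samples, each using $\tilde O(n^2)$ evaluations of the density.

Other work replaces UNIVERSAL by a different strategy. The algorithm of [13] has regret $O(n\log(n+T))$ and takes $\tilde O(n^2(n+T))$ operations per day. The recent paper [24] obtains regret $O(n\log T)$ in time per day independent of $T$. These results match the worst-case logarithmic regret of UNIVERSAL up to a constant factor. We match its wealth on each market, at the cost of [13] when $\epsilon$ is constant.

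Our walk is a particle that flies along parabolas and bounces off individual days. Its ingredients have the following sources.

- Bouncing off the factors of a density is due to Peters and de With [21] and to Bouchard-Côté, Vollmer and Doucet [3]. Curved flights appear in [23].
- Subsampling around a reference point is due to Bierkens, Fearnhead and Roberts [1], who argued that it removes the dependence on data size for concentrating posteriors.
- Our mixing proof uses a test function from the theory of hypocoercivity [6, 10, 11].

The closest mixing bounds we know are those of Lu and Wang [19]. For bouncing processes, they lose factors that depend on the dimension or the smoothness of the density. We show that, for portfolios, the curvature of the log-performance pays for the noise of the bounces, so only logarithms are lost.

## 2. Notation and Definitions

A market is a sequence of nonzero price relative vectors $x_1,\dots,x_T\in\mathbb R_+^n$, with $n\ge2$. It is fixed in advance and revealed one day at a time. Rescaling a day changes no ratio of wealths, so we assume $\max_jx_t^j=1$.

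Let $\Delta$ be the simplex of portfolios and $\mu$ the uniform distribution on it. The performance of the CRP $b\in\Delta$ is
$$P_t(b)=\prod_{i\le t}b\cdot x_i .$$

Real arithmetic, comparisons, square roots, logarithms, exponentials, and uniform or Gaussian random numbers each cost one operation. Distance between distributions means total variation distance.

The algorithm takes a number of samples $m$ and a failure probability $\delta\in(0,1)$. Put
$$L=\lceil C_0\ln(mnT/\delta)\rceil,\qquad \beta=2^{-L},$$
where $C_0$ is a large absolute constant. The notation $\tilde O$ hides powers of $L$. The letters $C$ and $\gamma$ denote positive absolute constants that do not depend on $C_0$.

A quantity is *negligible* if it is at most $(mnTL)^Ce^{-\gamma L}$. By the choice of $C_0$, each negligible quantity below is smaller than any fixed power of $\delta/(mnTL)$ that we need.

We use four facts about log-concave distributions.

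**(F1)** Marginals are log-concave. An affine function $\ell$ with $E\ell^2\le1$ satisfies $\Pr(|\ell|>r)\le e^{1-r}$ [18].

**(F2)** If $q$ is log-concave and integrable on $(0,\infty)$, then $p\mapsto\Gamma(p)^{-1}\int s^{p-1}q(s)\,ds$ is log-concave for $p>0$ [2]. In particular, a nonnegative log-concave variable $S$ has $ES^k\le k!\,(ES)^k$. If $ES=1$, Bernstein's inequality [4] then shows that the average $\bar S$ of $M$ independent copies satisfies
$$\Pr(|\bar S-1|\ge a)\le2e^{-Ma^2/6}\qquad(0<a\le1).\tag{1}$$

**(F3)** Suppose $y$ has density proportional to $e^{-V}$ on an open convex set, with $\nabla^2V\succ0$. Then $\operatorname{Var}(w\cdot y)\le E[w^\top(\nabla^2V)^{-1}w]$ for every vector $w$ [5].

**(F4)** In dimension at most $n$, every smooth $f$ satisfies $\operatorname{Var}f\le C\ln n\,\|\mathrm{Cov}\|\,E|\nabla f|^2$ [15].

## 3. Universal portfolios

**Definition 1 (UNIVERSAL).** Let $\nu_t$ be the distribution proportional to $P_t\,d\mu$. At the end of day $t$, UNIVERSAL chooses the portfolio $u_t=E_{\nu_t}[b]$.

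The map $b\mapsto ze_j+(1-z)b$ multiplies volume by $(1-z)^{n-1}$ and performance by at least $(1-z)^t$. As observed in [14], this gives $\nu_t(b^j\ge z)\ge(1-z)^{n+t-1}$. Hence
$$\nu_t(b^j<z)\le(n+t)z,\qquad u_t^j\ge\frac1{n+t}.\tag{2}$$

It is convenient to smooth $\nu_t$ slightly. A *target* is a distribution on $\Delta$ with density proportional to
$$\prod_{i\le t}(b\cdot x_i')\ \prod_{j\le n}(b^j)^\beta ,$$
where $t\le T$ and the vectors $x_i'$ are strictly positive. Targets are log-concave. Let $\rho_t$ be the target with $x_i'=x_i+\beta\mathbf 1$.

**Lemma 1.** *The distance between $\rho_t$ and $\nu_t$ is negligible.*

*Proof.* Let $\tilde\nu$ be the distribution of Definition 1 for the market $(x_i+\beta\mathbf 1)$. We obtain $\rho_t$ and $\nu_t$ from $\tilde\nu$ by reweighting with
$$\prod_j(b^j)^\beta\qquad\text{and}\qquad\prod_i\frac{b\cdot x_i}{b\cdot x_i+\beta},$$
respectively. Both weights lie in $[0,1]$, and both are at least $1-(n+t)\sqrt\beta$ when $\min_jb^j\ge\sqrt\beta$. By (2), this condition fails with $\tilde\nu$-probability at most $n(n+t)\sqrt\beta$. Finally, reweighting by a function $w$ with values in $[0,1]$ moves a distribution by at most $1-Ew$. □

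Next we choose coordinates. A *frame* consists of an interior point $c$ of $\Delta$ and a linear bijection $A$ from $\mathbb R^{n-1}$ onto $\{w:\sum_jw^j=0\}$. We write $b=c+Ay$.

**Definition 2 (Good frame).** A frame is *good* for a target if, under that target, for all $w$ and $j$,
$$\operatorname{Var}(w\cdot y)\ge|w|^2/4,\qquad E(w\cdot y)^2\le4|w|^2,\qquad Eb^j\le4c^j.$$

The *empirical frame* of a set of portfolios has $c$ equal to their mean and $AA^\top$ equal to their covariance. Two targets are *neighbors* if the ratio of their densities lies in $[1/2,2]$.

**Lemma 2.** *Draw $N=nL^3$ independent points from a target $\rho'$. Except with negligible probability, their empirical frame is good for every neighbor of $\rho'$.*

*Proof.* Let $z=(E_{\rho'}bb^\top)^{-1/2}b$. By (F1), the event $|z|^2>nL^2$ has negligible probability and contributes negligibly to $Ezz^\top=I$.

Apply the matrix Chernoff bound [22] to the matrices $zz^\top1[|z|^2\le nL^2]$. Their average has all eigenvalues in $[1/2,2]$, except with probability $2ne^{-\gamma N/(nL^2)}$. Thus, except with negligible probability, the empirical second moment of every affine function on $\Delta$ is within a factor 2 of its second moment under $\rho'$. By (1), we may also assume that $c^j\ge E_{\rho'}b^j/2$ for all $j$.

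Passing to a neighbor costs another factor 2. The empirical second moment of $w_0+w\cdot y$ is $w_0^2+|w|^2$, so the three conditions follow. □

In a frame, a target has density proportional to $e^{-V}$ on an open simplex $\Omega\subset\mathbb R^{n-1}$, where
$$V(y)=-\sum_i\beta_i\ln s_i(y),\qquad s_i(y)=1+a_i\cdot y .$$
The indices are of two kinds:

- each *day* has $a_i=A^\top x_i'/(c\cdot x_i')$ and $\beta_i=1$;
- each of the $n$ *walls* has $a_i=A^\top e_j/c^j$ and $\beta_i=\beta$.

We discard days with $a_i=0$ and write $\hat a_i=a_i/|a_i|$. Note that
$$\nabla^2V=\sum_i\beta_i\,a_ia_i^\top/s_i^2\succ0 .$$

The next lemma extends the example in the introduction to all markets.

**Lemma 3.** *In a good frame, $H=\sum_{\rm days}a_ia_i^\top\preceq128I$. In particular, $\sum_{\rm days}|a_i|^2\le128n$.*

*Proof.* Goodness gives $Es_i\le4$, so $Es_i^2\le32$ by (F2). Let $e$ be a unit eigenvector for the largest eigenvalue $h$ of $H$, and put $w=He=\sum_{\rm days}(a_i\cdot e)a_i$. By Cauchy–Schwarz, for every vector $\zeta$,
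$$(w\cdot\zeta)^2\le\Big(\sum_{\rm days}(a_i\cdot e)^2s_i^2\Big)\,\zeta^\top\nabla^2V\zeta .$$
Thus $w^\top(\nabla^2V)^{-1}w\le\sum_{\rm days}(a_i\cdot e)^2s_i^2$. Goodness and (F3) now give $h^2/4\le\operatorname{Var}(w\cdot y)\le32h$. □

## 4. An efficient algorithm

The algorithm needs the following properties of the walk, which we prove in Section 5.

**Theorem 1.** *Let $\rho$ be a target with $t$ days, and suppose a good frame is given. There is a Markov kernel $Q$ preserving $\rho$ with these properties.*

*(a) For every $f\in L^2(\rho)$, $\operatorname{Var}(Qf)\le(1-\gamma/L^2)\operatorname{Var}f$.*

*(b) After $O(n^2(n+t)L^2)$ set-up operations, steps of $Q$ can be simulated in the following sense. From a start drawn from $\rho$, the simulation agrees with a step of $Q$ outside an event of negligible probability. Not counting work done on that event, it uses $O(n^2L^4)$ operations and consults the stored records of $O(nL^2)$ days, both in expectation.*

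We carry walkers from one day to the next, as in [20]. Two groups of walkers supply frames for each other, a device used in ensemble samplers [12].

**Definition 3 (Bouncing sampler).** Keep two groups, I and II, of $N=nL^3$ *surveyors* each, and $m$ *investors*. Start them all at independent uniform points of $\Delta$.

At the end of day $t$, run stages $k=0,1,\dots,L$. The target of stage $k$ has $x_i'=x_i+\beta\mathbf1$ for $i<t$, and $x_t'=x_t+2^{-k}\mathbf 1$. Let $K=CL^3$, with $C$ a sufficiently large integer. A stage has two parts.

1. Using the empirical frame of group II, move each member of group I and each investor independently for $K$ steps.
2. Using the new empirical frame of group I, move each member of group II independently for $K$ steps.

The day's samples are the investors' final positions. Their average is the portfolio for day $t+1$.

Consecutive targets are neighbors, starting from $\rho_0$. The last target of day $t$ is $\rho_t$.

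There are $3T(L+1)$ moves of a group in all. We cap the work of each move, including set-up, at $12T(L+1)/\delta$ times the expected-work bound derived below. If a cap is reached or an empirical frame is degenerate, the algorithm gives up and returns equal-weight portfolios from then on.

**Theorem 2.** *For every market fixed in advance and every $t\le T$, the $m$ samples of day $t$ are jointly within distance $\delta$ of $m$ independent draws from $\nu_t$. The expected work on day $t$ is*
$$O\big(n^2tL^3+n^3L^{11}+mn^2L^8\big).$$
*Apart from the shared set-up, each sample consults $O(nL^6)$ days in expectation.*

*Proof.* First consider the *exact process*, which uses $Q$ itself and has no caps. Let $\rho'$ and $\rho$ be consecutive targets, and suppose the frame is good for $\rho$. Since $\rho'\le2\rho$, Theorem 1(a) gives, for $0\le f\le1$,
$$E_{\rho'}\big|Q^Kf-E_\rho f\big|\le2(1-\gamma/L^2)^{K/2}\le e^{-L}.\tag{3}$$

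Suppose the surveyors enter a stage with law $\rho'^{\otimes2N}$. By Lemma 2, the frame of group II is good except with negligible probability. It is also independent of group I. Conditioning on group II and applying (3), we find that the law after part 1 is negligibly far from $\rho^{\otimes N}\otimes\rho'^{\otimes N}$. The same argument shows that the law after part 2 is negligibly far from $\rho^{\otimes2N}$.

These errors add over the stages, and the initial error is negligible by Lemma 1. So all frames are good except with negligible probability.

The investors do not influence the frames. Given any sequence of good frames, they are therefore independent Markov chains. By (3), each is negligibly far from the current target after every stage. With Lemma 1, this proves the distributional claim for the exact process, with negligible error.

Now consider one move of a group. Its input is negligibly far from an ideal input, in which the frame is good and the walkers have law $\rho'$ given the frame. With ideal input, every exact step starts from a law at most $2\rho$. By Theorem 1(b), the simulation departs from the exact process with negligible probability. Outside that event, its expected work is $O(n^2(n+t)L^2)$ plus $O(Kn^2L^4)$ per walker. This is the bound used to set the cap.

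By Markov's inequality and a union bound, the algorithm agrees with the exact process throughout, except with probability $\delta/4$ plus a negligible amount. The caps ensure that the negligible events add only a negligible amount of expected work.

Computing an empirical frame takes $O(Nn^2)$ operations. Summing over the $L+1$ stages and the $2N+m$ walkers gives the stated bounds. □

**Theorem 3.** *Let $0<\epsilon<1$ and $m=\lceil70T\epsilon^{-2}\ln(8T/\delta)\rceil$. For every market fixed in advance, the bouncing sampler ends with at least $1-\epsilon$ times the wealth of UNIVERSAL, with probability at least $1-\delta$. Its expected work per day is $\tilde O(n^2(n+T/\epsilon^2))$.*

*Proof.* Work with the exact process and condition on good frames. For an investor at position $b_t$ at the end of day $t$, put
$$Y_t=\frac{b_t\cdot x_{t+1}}{u_t\cdot x_{t+1}},\qquad Z=\sum_{t=0}^{T-1}(Y_t-1).$$
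Bars will denote averages over the investors. The ratio of wealths is $\prod_t\bar Y_t$.

By (2), $0\le Y_t\le n+T$. If $b_t$ had law $\nu_t$, then $Y_t$ would have mean 1 and, by (F2), variance at most 1.

For $t\ge1$, condition on the investor's history before the last stage of day $t$. Applying (3) to $Y_t/(n+T)$ and using Lemma 1 shows that the conditional mean of $Y_t-1$ has negligible $L^1$ norm. Hence $EZ$ and all cross terms in $EZ^2$ are negligible. In particular,
$$|EZ|\le\epsilon/4,\qquad EZ^2\le2T,\qquad Z\ge-T .$$
The investors are independent, so the one-sided Bernstein inequality [4] gives
$$\Pr(\bar Z<-\epsilon/2)\le e^{-m\epsilon^2/(70T)}\le\delta/8 .$$

On each day the samples are negligibly far from independent draws from $\nu_t$. By (1), we therefore have $|\bar Y_t-1|\le\sqrt{\epsilon/(4T)}$ for all $t$, except with probability $\delta/4$ plus a negligible amount.

Since $\ln(1+h)\ge h-h^2$ for $h\ge-1/2$, outside these events
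$$\sum_t\ln\bar Y_t\ \ge\ \bar Z-\epsilon/4\ \ge\ -\epsilon .$$
The ratio of wealths is then at least $1-\epsilon$. Including the probability that the algorithm differs from the exact process, the total failure probability is less than $\delta$. The work bound follows from Theorem 2. □

## 5. The bouncing walk

Fix a target $\rho$ and a good frame. Call a day *light* if $|a_i|\le1/(2L)$. Call all other days, and all walls, *heavy*. By Lemma 3, there are $O(nL^2)$ heavy indices.

Think of a particle under the force $-\nabla V=\sum_i\beta_ia_i/s_i$. The force of a light day is usually close to the constant $a_i$, and these constants can be added up in advance. We deliver the remainder, along with the heavy forces, through random bounces. Define
$$F_i(y)=\begin{cases}\beta_i/s_i(y)&i\text{ heavy},\\ -\operatorname{clip}_i(a_i\cdot y)/s_i(y)&i\text{ light},\end{cases}\qquad\quad G=-\nabla V-\sum_iF_ia_i,$$
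where $\operatorname{clip}_i$ truncates to the interval $[-L|a_i|,L|a_i|]$.

The field $G$ involves only light days. It is bounded and Lipschitz, because the vectors $x_i'$ are strictly positive. On the region
$$\mathcal R=\{y\in\Omega:\ |\hat a_i\cdot y|\le L\text{ for all light }i\},$$
it equals the constant $g=\sum_{\rm light}a_i$.

A *flight* from $y$ runs as follows.

1. Draw a standard Gaussian velocity $v$ and an independent exponential time $\tau$ of mean 1.
2. Move according to $\dot y=v$ and $\dot v=G(y)$.
3. During the motion, bounce off index $i$ at rate $r_i(y,v)=(-F_i(y)\,a_i\cdot v)_+$. A bounce replaces $v$ by $v-2(\hat a_i\cdot v)\hat a_i$.
4. Return the position at time $\tau$.

A step of $Q$ stays put with probability $1/2$ and otherwise makes a flight. Let $\pi$ be the product of $\rho$ and the Gaussian law of $v$.

**Lemma 4.** *Every heavy index has $E_\pi r_i\le2$. Started from $\pi$, the motion almost surely stays in $\Omega$ and has finitely many bounces in finite time. Its law at every time is $\pi$.*

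*Proof.* By (F1), the density of $s_i$ has the form $s^{\beta_i}q(s)$ with $q$ log-concave. Applying (F2) at $p=\beta_i,\beta_i+1,\beta_i+2$ gives
$$\beta_i\,E[1/s_i]\,Es_i\le1+\beta_i\le2 .$$
Goodness and (F2) give $|a_i|\le2\sqrt{\operatorname{Var}s_i}\le2Es_i$. Thus, for heavy $i$,
$$E_\pi r_i=\beta_i|a_i|\,E[1/s_i]/\sqrt{2\pi}\le2 .$$
For light $i$, the function $F_i$ is bounded. So the total rate $r=\sum_ir_i$ has finite mean under $\pi$.

The integrated rate of a wall diverges along any arc that reaches it. The particle therefore cannot leave $\Omega$ after finitely many bounces.

Each $F_i$ is a function of $a_i\cdot y$, so we may write $\sum_iF_ia_i=-\nabla W$. Then $G=-\nabla(V-W)$. Both the flow and the reflections preserve phase-space volume and the energy $\mathcal E=V-W+|v|^2/2$.

Consider a path on $[0,\sigma]$ with finitely many bounces. As a function of its initial state and its bounce times and indices, its density is proportional to
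$$e^{-\mathcal E-W(y_0)}\ \prod_{\rm bounces}r_i(y,v_{\rm before})\ \exp\Big(-\int_0^\sigma r(y,v)\Big).$$
At a bounce off $i$, we have $r_i(y,v_{\rm before})=r_i(y,-v_{\rm after})$. Also,
$$r(y,v)-r(y,-v)=\nabla W\cdot v,$$
which integrates to $W(y_\sigma)-W(y_0)$. Hence the reversed path, with velocities negated, has the same density.

It follows that the law at time $\sigma$, restricted to paths with finitely many bounces so far, is at most $\pi$. The expected number of bounces by time $\sigma$, counted up to any accumulation point, is then at most $\sigma E_\pi r<\infty$. So almost surely there is no accumulation point, and the law is exactly $\pi$. □

The next lemma is a standard consequence of Reilly's formula. We include a proof because $V$ is singular at the boundary. Norms of functions are $L^2$ norms under $\rho$ or $\pi$.

**Lemma 5.** *Let $f$ be smooth on $\bar\Omega$, with $E_\rho f=0$. There is a smooth gradient field $\xi$ on $\Omega$ such that $\operatorname{div}\xi-\nabla V\cdot\xi=f$ and*
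$$E|\xi|^2\le C\ln n\,\|f\|^2,\qquad E\big[|\nabla\xi|_F^2+\xi^\top\nabla^2V\xi\big]\le\|f\|^2 .$$

*Proof.* For large $k$, the sets $\Omega_k=\{V<k\}$ are smooth and convex. They have compact closure in $\Omega$ and exhaust it. Let $E_k$ denote expectation under $\rho$ conditioned on $\Omega_k$. Solve
$$\operatorname{div}\nabla\varphi_k-\nabla V\cdot\nabla\varphi_k=f-E_kf$$
on $\Omega_k$, with zero normal derivative.

The boundary term in the weighted Reilly formula [16] is nonnegative on a convex domain. Therefore
$$E_k\big[|\nabla^2\varphi_k|_F^2+\nabla\varphi_k^\top\nabla^2V\,\nabla\varphi_k\big]\le\operatorname{Var}_kf .$$

Integration by parts gives $E_k|\nabla\varphi_k|^2=-E_k[\varphi_k(f-E_kf)]$. For large $k$, the covariance of $y$ under $E_k$ has norm at most 5. Cauchy–Schwarz and (F4) then give $E_k|\nabla\varphi_k|^2\le C\ln n\operatorname{Var}_kf$.

Normalize $\varphi_k$ to have mean zero on a fixed ball. The sequence is locally bounded in $H^2$, so a subsequence converges weakly on compact subsets. The limit $\varphi$ solves the equation with right side $f$, and it is smooth by interior elliptic regularity. Both bounds pass to $\xi=\nabla\varphi$ by lower semicontinuity. □

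*Proof of Theorem 1(a).* By density, it suffices to treat $f$ as in Lemma 5. Let $\psi(y,v)=v\cdot\xi(y)$ and $w_i=\hat a_i\cdot v$. The expected rate of change of $\psi$ along the motion is
$$\mathcal D\psi=v^\top(\nabla\xi)v+G\cdot\xi+J,\qquad J=\sum_i2F_iw_i^2\,1[F_iw_i<0]\,(a_i\cdot\xi).$$
Averaging over $v$ gives
$$E_v\mathcal D\psi=\operatorname{div}\xi+\Big(G+\sum_iF_ia_i\Big)\cdot\xi=f.\tag{4}$$

The main step is to bound the fluctuation of the bounce term $J$. Put $\omega_i=|a_i|^2$ for days and $\omega_i=1/n$ for walls. By Lemma 3, $\sum_i\omega_i\hat a_i\hat a_i^\top\preceq129I$. Hence, for any numbers $\theta_i$,
$$\Big|\sum_i\theta_i\hat a_i\Big|^2\le129\sum_i\theta_i^2/\omega_i.\tag{5}$$
Moreover, every index satisfies
$$F_i^2/\omega_i\le4L^2\beta_i/s_i^2.\tag{6}$$
For light days this follows from the clipping. For heavy days it follows from $|a_i|>1/(2L)$, and for walls from $n\beta\le1$.

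We have $\nabla_vJ=\sum_i4F_iw_i1[F_iw_i<0](a_i\cdot\xi)\hat a_i$. The Gaussian Poincaré inequality, (5) and (6) give
$$\operatorname{Var}_vJ\le E_v|\nabla_vJ|^2\le129\cdot8\sum_i\frac{F_i^2(a_i\cdot\xi)^2}{\omega_i}\le CL^2\,\xi^\top\nabla^2V\xi .$$
Also, $\operatorname{Var}_v(v^\top(\nabla\xi)v)=2|\nabla\xi|_F^2$ and $\|\psi\|^2=E|\xi|^2$. Combining these with (4) and Lemma 5 yields
$$\|\mathcal D\psi-\psi\|^2\le CL^2\|f\|^2.\tag{7}$$

Now run the motion $X_\sigma=(y_\sigma,v_\sigma)$ from $\pi$. The increment of $\psi$ is the integral of its drift plus the sum of its jumps. By stationarity, Lemma 5 and (6), both have finite expected total variation on bounded time intervals. We may therefore replace the jumps by their rates. Since $E[f(y_0)\psi(X_0)]=0$, this gives
$$E[f(y_0)\psi(X_\sigma)]=\int_0^\sigma E[f(y_0)\mathcal D\psi(X_{\sigma'})]\,d\sigma'.$$
Integrating against $e^{-\sigma}d\sigma$, we get
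$$E[f(y_0)\,(\mathcal D\psi-\psi)(X_\tau)]=0 .$$
On the other hand, stationarity and (4) give
$$E[f(y_\tau)\,(\mathcal D\psi-\psi)(X_\tau)]=\|f\|^2 .$$
Subtract these equations and apply Cauchy–Schwarz and (7). The result is
$$E\big(f(y_\tau)-f(y_0)\big)^2\ge\frac{\|f\|^2}{CL^2}.$$

The flight kernel $R$ preserves $\rho$, so $\|Rf\|\le\|f\|$. Since $Q=(I+R)/2$,
$$\|Qf\|^2\le\tfrac12\|f\|^2+\tfrac12\langle f,Rf\rangle=\|f\|^2-\tfrac14E\big(f(y_\tau)-f(y_0)\big)^2 .$$
This proves the claim. □

*Proof of Theorem 1(b).* In the set-up we compute:

- all the vectors $a_i$, their lengths, $g$, and the inverse of the frame map;
- the partial sums of $|a_i|^2$ over the light days;
- the products $a_k\cdot g$ and $a_k\cdot a_i$ for every heavy $k$ and every $i$.

This takes $O(n^2(n+t)L^2)$ operations. Similar tables of inner products are used for billiard walks in [7].

The simulation moves along parabolas with acceleration $g$. It maintains $y$ and $v$, and also $a_k\cdot y$ and $a_k\cdot v$ for each heavy $k$. Initializing these costs $O(n^2L^2)$. With the tables, advancing them or reflecting them costs $O(nL^2)$.

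*Heavy bounces.* Along a parabola, $s_k$ is quadratic in time, so it decreases on at most one interval of future times. Let $s^*$ be its value at the start of that interval. The rate of index $k$ is $\beta_k(-\dot s_k)_+/s_k$. Its clock therefore rings when $s_k$ falls to $s^*U^{1/\beta_k}$, if it ever does, where $U$ is uniform on $[0,1]$. Finding this time takes $O(1)$ operations.

*Light bounces.* Propose a bounce off day $i$ at the constant rate $\bar r_i=2L^2|a_i|^2$, and accept it with probability $\min(1,r_i/\bar r_i)$. The proposals form one Poisson process, of rate $O(nL^2)$ by Lemma 3. Choosing the day by binary search and computing $r_i$ takes $O(n+L)$ operations.

We advance to the first heavy bounce, proposal, or time $\tau$, and then redraw the clocks. Each event costs $O(nL^2)$.

To couple this with a true flight, generate the flight's light bounces from the same proposals, adding extra bounces at rates $(r_i-\bar r_i)_+$. The two agree unless the true flight leaves $\mathcal R$ or makes an extra bounce.

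By Lemma 4, the true flight has $O(nL^2)$ heavy bounces and proposals in expectation. This gives the bound on work. The only days consulted are the heavy days and the proposed ones, which gives the bound on days.

It remains to bound the probability of disagreement. For a light day, put $z=\hat a_i\cdot y$. Then
$$\sup_{\sigma\le\tau}\,(|z_\sigma|-L/2)_+\le(|z_0|-L/2)_++\int_0^\tau1[|z_\sigma|\ge L/2]\,|\hat a_i\cdot v_\sigma|\,d\sigma .$$
Goodness gives $Ez^2\le4$. By stationarity and (F1), the right side has negligible expectation. Leaving $\mathcal R$ requires the left side to exceed $L/2$ for some light day, so it has negligible probability.

Inside $\mathcal R$, a light day has $s_i\ge1/2$. Hence
$$(r_i-\bar r_i)_+\le2L|a_i|^2\,(|\hat a_i\cdot v|-L)_+ .$$
The velocity is standard Gaussian at all times, so the expected number of extra bounces inside $\mathcal R$ is negligible too. □

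## 6. Conclusion

After a shared daily set-up, a nearly exact sample from Cover's distribution needs only $\tilde O(n)$ days of history and $\tilde O(n^2)$ expected operations. The price relatives can be arbitrary. In a good frame, the past days have bounded total influence in each direction, and this controls both the number of bounces and the noise they add.

The set-up still reads the whole history each day, and we prove no lower bound. We have not optimized the powers of $L$ or analyzed finite precision. The guarantees assume that prices do not react to the algorithm's random choices.
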